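# Farkas Lemmas for Infinite Linear Systems under Changes of the Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinh, Goberna and Volle characterized the Farkas lemma for an infinite system $\alpha_t\le\langle a_t,x\rangle\le\beta_t$ in a locally convex space by the closedness of a cone that depends on the bounds. We determine when the lemma survives a change of these bounds. Under Slater's condition, it survives all small changes exactly when the associated linear program has a strictly complementary solution with finitely many active constraints, whose values can be varied without violating the other constraints. It holds for all bounds exactly when the objective, if bounded on the feasible set for some bounds, belongs to a finite subsystem that splits off from the rest. We also characterize the systems for which the Slater condition, or the strong Slater condition, is always sufficient. In Fréchet spaces we obtain the corresponding classifications for the stable Farkas lemma, and a converse of the classical theorem on continuous semi-infinite systems. Applications concern convex minimization, difference constraints and polynomial approximation.

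## 1 Introduction

A small example explains the problem. Write the constraint $|x|\le1$ on the real line countably many times. The inequality $x\le1$ is a nonnegative combination of the constraints. Now replace the $n$th copy by $|x|\le1+1/n$. The feasible set is unchanged, but no finite combination gives $x\le1$. We ask which infinite systems are immune to such changes.

To be precise, let $X$ be a real locally convex Hausdorff space with dual $X'$. Let $(a_t)_{t\in T}$ be a family in $X'$, and put $\mathbb Ax=(\langle a_t,x\rangle)_{t\in T}$. A *box* $D=\prod_t[\alpha_t,\beta_t]\subset\mathbb R^T$ is *consistent* if $B_D:=\mathbb A^{-1}(D)\neq\emptyset$. It is a *Slater box* if some point satisfies all the inequalities strictly. It is a *strong Slater box* if the slacks at some point have a positive infimum.

A *representation* of $c\in X'$ is a finitely supported $\lambda\in\mathbb R^{(T)}$ with $\sum_t\lambda_ta_t=c$. Its *cost* is
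$$\sigma_D(\lambda)=\sum_t(\lambda_t^+\beta_t-\lambda_t^-\alpha_t).$$
For a consistent box, we call $(D,c)$ a *Farkas pair* if the following statements are equivalent for every $r\in\mathbb R$:

$(\mathcal A)$ $\quad x\in B_D\Longrightarrow\langle c,x\rangle\le r$;

$(\mathcal B)$ $\quad$ some representation of $c$ has cost at most $r$.

Every cost is at least the *value* $\sup_{B_D}c$. So $(D,c)$ is a Farkas pair exactly when the value is $+\infty$ or is the cost of a representation. By [5, Sections 3 and 4], this happens if and only if the cone
$$K_D=\Big\{\Big(\sum_t\lambda_ta_t,\ \sigma_D(\lambda)+s\Big):\lambda\in\mathbb R^{(T)},\ s\ge0\Big\}$$
is $w^*$-closed regarding $\{c\}\times\mathbb R$, meaning that $K_D$ and its closure meet this line in the same set. The *stable* Farkas lemma, which asks this for every $c$, holds if and only if $K_D$ is $w^*$-closed.

Stability in this sense, studied in [6, 10], varies the objective and fixes the system. For varying right-hand sides and $X=\mathbb R^n$, the classical result is that continuous data on a compact index set, together with Slater's condition, give the Farkas lemma [4, 8]. Goberna, Gómez, Guerra and Todorov [7] use uniform slack in the inactive constraints as a sufficient condition in sensitivity analysis; this is the idea behind the easy direction of our Corollary 1. Basu, Martin and Ryan [1] obtain strong duality on spaces of right-hand sides by admitting dual functionals that need not have finite support. Khanh, Khoa and Mo [12] characterize perturbed conic Farkas lemmas by the equality of an auxiliary set with the epigraph or hypograph of a value function. Our results give necessary and sufficient conditions in terms of the active constraints and of the linear relations among the $a_t$. To our knowledge, Theorem 1 is new even for $X=\mathbb R^n$. The finite blocks in Theorem 4 have a combinatorial precedent: a matroid with only finite circuits and cocircuits is a direct sum of finite matroids, by a theorem of Las Vergnas and Bean (see [3]).

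Section 2 constructs bounds for which no cheapest representation exists. Section 3 treats small changes of given bounds (Theorem 1). Section 4 treats all consistent, all Slater and all strong Slater boxes (Theorems 2 and 3). Section 5 deals with the stable lemma (Theorems 4 and 5). Section 6 contains applications, and shows that Corollary 1 has no Borel analogue for general convex objectives.

## 2 Irreducible representations

For $S\subset T$ put $V_S=\operatorname{span}\{a_t:t\in S\}$ and $\mathbb A_Sx=(\langle a_t,x\rangle)_{t\in S}$, and let $V=V_T$. Closures refer to the $w^*$-topology of $X'$ and the product topology of $\mathbb R^T$. On a finite subset of $V$, every linear form agrees with evaluation at a point of $X$. Hence
$$\overline{\mathbb AX}=\{(\phi(a_t))_{t\in T}:\phi\text{ is a linear form on }V\}.\tag{1}$$
For $w\in\mathbb R_+^T$ we write $D_w=\prod_t[-w_t,w_t]$. The corresponding cost is $\|\lambda\|_w=\sum_tw_t|\lambda_t|$. The notation $w>0$ means that every $w_t$ is positive.

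Replacing $D$ by $D-\mathbb Ax_0$ subtracts $\langle c,x_0\rangle$ from the value and from all costs. We may therefore move any feasible point to the origin. If $c\notin\overline V$, then $c$ is nonzero on $\ker\mathbb A$, so every consistent box has value $+\infty$.

We also consider consistent one-sided systems
$$\langle u_i,x\rangle\le b_i,\qquad i\in I,\tag{2}$$
with $u_i\in X'$. A *certificate* for $c$ is a nonnegative representation $c=\sum_i\lambda_iu_i$, and its cost is $\sum_i\lambda_ib_i$. Farkas pairs $(b,c)$ are defined as before, using certificates. A representation is *irreducible* if the functionals indexed by its support are linearly independent. We begin with the usual Carathéodory reduction.

**Lemma 1.** *Every certificate can be replaced by an irreducible one without increasing its cost.*

**Proof.** After a translation, $b\ge0$. If $\lambda$ is reducible, there is a nonzero relation $\sum_i\rho_iu_i=0$ supported in $\operatorname{supp}\lambda$. We can choose its sign so that $\sum_i\rho_ib_i\ge0$ and some $\rho_i>0$. Subtract from $\lambda$ the largest multiple of $\rho$ that preserves nonnegativity. The support shrinks and the cost does not increase. Repeat. $\square$

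A box gives a system (2) indexed by $T\times\{+,-\}$. Its irreducible certificates are the pairs $(\lambda^+,\lambda^-)$ with $\lambda$ an irreducible representation, and the costs agree. Thus the two notions of Farkas pair coincide, and Lemma 1 applies to representations and consistent boxes.

The next lemma is a version of the sunflower argument.

**Lemma 2.** *Let $(\lambda^n)$ be a sequence of distinct irreducible representations of $c$ by a family $(u_i)_{i\in I}$. After passing to a subsequence, there is a countable $Z\subset I$ such that $(u_i)_{i\in Z}$ is independent, its span does not contain $c$, and the sets $P_n=\operatorname{supp}\lambda^n\setminus Z$ are pairwise disjoint.*

**Proof.** By a diagonal argument, we may assume that each index belongs either to all but finitely many supports or to only finitely many. Let $Z$ consist of the indices of the first kind. Every finite subset of $Z$ lies in some support, which proves independence. A representation of $c$ supported in $Z$ would equal $\lambda^n$ for all large $n$, by irreducibility. This is impossible because the $\lambda^n$ are distinct. Finally, each index lies in only finitely many $P_n$, so a further subsequence makes these sets disjoint. $\square$

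**Lemma 3.** *Let $(a_t)_{t\in Z}$ be independent and $c\notin V_Z$. Let $P_1,P_2,\dots$ be disjoint finite subsets of $T\setminus Z$. Suppose that $w^0>0$ and that $c$ has representations $\lambda^k$ supported in $Z\cup P_k$ with $\|\lambda^k\|_{w^0}\le M$ for all $k$. Then there is $w\ge w^0$ such that $(D_w,c)$ is not a Farkas pair.*

**Proof.** Put $T_k=Z\cup P_1\cup\dots\cup P_k$. A representation of $c$ supported in $T_k$ is determined by its entries outside $Z$. These representations therefore form a finite-dimensional affine space, on which every weighted norm attains its minimum.

We set $w=w^0$ on $Z$ and $w=s_kw^0$ on $P_k$. Let $m_k$ be the least cost of a representation supported in $T_k$, with $m_0=+\infty$. We choose $s_k\ge1$ inductively so that
$$M<m_k<m_{k-1}.\tag{3}$$
Given $s_1,\dots,s_{k-1}$, let $m(s)$ be the minimum obtained with $s_k=s$. This function is finite, concave and nondecreasing on $(0,\infty)$, hence continuous. It satisfies $m(1)\le M$ and $m(s)\le m_{k-1}$.

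Moreover, $m(s)\to m_{k-1}$ as $s\to\infty$. Indeed, if the limit is finite, the minimizers are bounded. A cluster point vanishes on $P_k$ and has cost at most that limit. The intermediate value theorem now gives (3).

Let $T_\infty=\bigcup_kT_k$. Choose $Z'\subset T\setminus T_\infty$ indexing a basis of $V$ modulo $V_{T_\infty}$, and set $w=w^0$ on $Z'$. For each remaining $t$, fix a representation $\rho^t$ of $a_t$ supported in $T_\infty\cup Z'$, and put $w_t=\max\{w_t^0,\|\rho^t\|_w\}$.

Take any representation of $c$. Substituting the $\rho^t$ gives one supported in $T_\infty\cup Z'$, of no greater cost. It vanishes on $Z'$ because $c\in V_{T_\infty}$. Its cost is therefore at least some $m_k>m_{k+1}$. So there is no cheapest representation, although the value is finite. $\square$

**Proposition 1.** *If $c$ has infinitely many irreducible representations, then $(D_w,c)$ is not a Farkas pair for some $w>0$.*

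**Proof.** Take $\lambda^n$, $Z$ and $P_n$ from Lemma 2. The entries of $\lambda^n$ on $Z$ may be unbounded, so we first pass to affine combinations.

Write $Z$ as an increasing union of finite sets $Z_k$. For fixed $k$, the nonempty affine spaces
$$A_{k,N}=\operatorname{aff}\{\lambda^n|_{Z_k}:n\ge N\}$$
decrease with $N$, and so eventually equal some $A_k$. Restriction maps $A_{k+1}$ onto $A_k$. Hence there is $h\in\mathbb R^Z$ with $h|_{Z_k}\in A_k$ for all $k$. We can successively choose $N_1<N_2<\cdots$ and
$$\mu^k\in\operatorname{aff}\{\lambda^n:N_k\le n<N_{k+1}\},\qquad \mu^k|_{Z_k}=h|_{Z_k}.$$
Each $\mu^k$ represents $c$, and their supports are disjoint outside $Z$. Thus $\sup_k|\mu_t^k|$ is finite for every $t$ and nonzero for only countably many $t$. Choose $w^0>0$ with $\sum_tw_t^0\sup_k|\mu_t^k|\le1$ and apply Lemma 3. $\square$

## 3 Characterization for small changes of the bounds

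In this section we work with (2). For $J\subset I$, let $B_J(b)$ be the feasible set of the subsystem indexed by $J$. Put $\pi_Jx=(\langle u_i,x\rangle)_{i\in J}$ and $v(b)=\sup_{B_I(b)}c$. We use finite linear programming duality in the following form: if a consistent finite system has finite value, then the value is attained and is the cost of a certificate.

**Theorem 1 (Small changes).** *Suppose that $s_i:=b_i-\langle u_i,x_0\rangle>0$ for some $x_0$ and all $i$. Let $c\ne0$ and $v(b)<+\infty$. The following statements are equivalent.*

(i) *There is $\varepsilon\in(0,\infty)^I$ such that $(b',c)$ is a Farkas pair whenever $b\le b'\le b+\varepsilon$ and $v(b')=v(b)$.*

(ii) *There is a feasible $\bar x$ whose set $J$ of active indices is finite and satisfies*
$$c=\sum_{i\in J}\lambda_iu_i\ \text{ with all }\lambda_i>0,\qquad \pi_J\bar x\in\operatorname{int}\pi_J\big(B_{I\setminus J}(b)\big),$$
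*the interior being taken in $\pi_JX$.*

(iii) *There are a finite $J\subset I$ and $\delta\in(0,1)$ such that, whenever $|b_i'-b_i|\le\delta s_i$ for all $i$, the value $v(b')$ is attained and is the cost of a certificate supported in $J$.*

The tolerances in (i) may be arbitrarily small. Even so, (i) forces the existence of a primal solution, without any compactness or completeness assumption.

**Proof.** We may assume $x_0=0$, so that $s=b$. Write $v=v(b)$.

$[\mathrm{(i)}\Rightarrow\mathrm{(ii)}]$ *Step 1: there are finitely many irreducible certificates of cost $v$.* There is at least one, by (i) and Lemma 1. If there are infinitely many, apply Lemma 2. Put $b_i'=b_i$ on $Z$ and $b_i'=b_i+\eta_i$ elsewhere, where
$$0<\eta_i\le\varepsilon_i,\qquad\sum_{i\in P_n}\lambda_i^n\eta_i\le1/n.$$
Then $v\le v(b')\le v+1/n$ for all $n$, so $v(b')=v$. Every certificate uses an index outside $Z$, so its $b'$-cost exceeds $v$. This contradicts (i).

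Let $J$ be the union of the supports of these finitely many certificates, and let $\lambda$ be their average. Then $\lambda$ is positive on $J$ and has cost $v$. Along a maximizing sequence $(x_n)$,
$$\sum_{i\in J}\lambda_i(b_i-\langle u_i,x_n\rangle)\to0,$$
so $\pi_Jx_n\to b|_J$. Since $\pi_JX$ is closed, there is $z\in X$ with $\pi_Jz=b|_J$. In particular, $\langle c,z\rangle=v$.

*Step 2: $\pi_Jz$ is interior to $Q:=\pi_J(B_{I\setminus J}(b))$.* Let $W$ be the span of $\{u_i:i\in J\}$, and $G$ the convex cone generated by this set. If the assertion fails, separation gives $u\in W\setminus\{0\}$ with
$$\langle u,x\rangle\le\langle u,z\rangle\qquad(x\in B_{I\setminus J}(b)).\tag{4}$$
Taking $x=0$ gives $\langle u,z\rangle\ge0$. Since $z$ is strictly positive on $G\setminus\{0\}$, we have $-u\notin G$.

The cone $G$ is closed and $c$ is interior to it in $W$. Hence there is a largest $\theta>0$ with $c-\theta u\in G$, and this point lies on the boundary of $G$. Choose a nonzero linear form $\phi$ on $W$ that is nonnegative on $G$ and vanishes at $c-\theta u$. Then $\phi(c)>0$, and
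$$c-\theta u=\sum_{i\in J'}\mu_iu_i,\qquad\mu_i\ge0,\qquad J':=\{i\in J:\phi(u_i)=0\}.$$

Put $b'=b+\varepsilon$ on $J\setminus J'$ and $b'=b$ elsewhere. By (4), every $x\in B_I(b')$ satisfies
$$\langle c,x\rangle\le\theta\langle u,z\rangle+\sum_{i\in J'}\mu_ib_i=\langle c,z\rangle=v.$$
Thus $v(b')=v$, and (i) and Lemma 1 give an irreducible certificate of $b'$-cost $v$. Its $b$-cost must also be $v$. It is therefore supported in $J$ and vanishes on $J\setminus J'$. This gives $\phi(c)=0$, a contradiction.

*Step 3: construction of $\bar x$.* By Step 2, there are $\kappa>0$ and $x\in B_{I\setminus J}(b)$ with $\pi_Jx=(1+\kappa)b|_J$. The point $\bar x=x/(1+\kappa)$ is feasible, has active set exactly $J$, and satisfies $\pi_J\bar x=\pi_Jz$.

$[\mathrm{(ii)}\Rightarrow\mathrm{(iii)}]$ Define $Q$ as above. For all small $\delta$, the set $(1-\delta)Q$ contains a fixed neighbourhood of $b|_J$ in $\pi_JX$. Given $b'$ with $|b'-b|\le\delta b$, let $y$ solve the finite program
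$$\max\Big\{\sum_{i\in J}\lambda_iy_i:\ y\in\pi_JX,\ y\le b'|_J\Big\}.$$
The point $(1-\delta)b|_J$ is feasible and $\sum_i\lambda_ib_i=v$. Hence $\sum_i\lambda_i(b_i'-y_i)\le2\delta v$, and so
$$|y_i-b_i|\le\delta b_i+2\delta v/\lambda_i\qquad(i\in J).$$
If $\delta$ is small enough, independently of $b'$, then $y\in(1-\delta)Q$. Thus $y=\pi_Jx$ for some $x\in B_{I\setminus J}(b')$. This $x$ is feasible for the whole system and optimal for the subsystem $J$. Finite duality gives (iii).

$[\mathrm{(iii)}\Rightarrow\mathrm{(i)}]$ Take $\varepsilon=\delta s$. $\square$

**Corollary 1.** *In Theorem 1, assume also that $\inf_is_i>0$ and that $\sup_i|\langle u_i,x\rangle|<\infty$ for every $x$. Then* (i) *is equivalent to each of the following statements.*

(iv) *$(b',c)$ is a Farkas pair for all $b'$ in a uniform neighbourhood of $b$.*

(v) *There are an optimal solution $\bar x$ and $\gamma>0$ such that $b_i-\langle u_i,\bar x\rangle\ge\gamma$ for all but finitely many $i$.*

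**Proof.** Clearly (iii) $\Rightarrow$ (iv) $\Rightarrow$ (i). To get (v), apply (iii) with $b'=b$ on $J$ and $b'=b-\delta s$ elsewhere. The certificate supported in $J$ shows that $v(b')\ge v(b)$, so a solution for $b'$ is as required.

Assume (v), and let $J$ be the active set at $\bar x$. Decreasing $\gamma$, we may suppose that all other slacks are at least $\gamma$. A sufficiently short step from $\bar x$ in any given direction preserves these other constraints. Thus $\bar x$ solves the subproblem indexed by $J$, and $c$ has a certificate supported in $J$.

Choose a finite-dimensional $L\subset X$ that $\pi_J$ maps bijectively onto $\pi_JX$. For a constant $\eta>0$ and $b\le b'\le b+\eta$, the subproblem has a solution $\bar x+h$, where $h$ is a vertex of
$$\{h\in L:\langle u_i,h\rangle\le b_i'-b_i,\ i\in J\}.$$
By Cramer's rule, all such vertices are $O(\eta)$. For small $\eta$, the point $\bar x+h$ therefore satisfies the remaining constraints. Finite duality gives (i). $\square$

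## 4 Characterizations for whole classes of bounds

We return to boxes. A *circuit* of an indexed family of vectors is a minimal dependent set of indices. We use the fact that "being equal or lying on a common circuit" is an equivalence relation [14, Section 4.1]. For $S\subset T$ and $w\ge0$, put
$$N_S(w)=\{x\in X:|\langle a_t,x\rangle|\le w_t\text{ for all }t\notin S\}.$$

**Theorem 2 (Arbitrary bounds and Slater bounds).**

(a) *Let $c\in\overline V$. Then $(D,c)$ is a Farkas pair for every consistent box if and only if there is a finite $S\subset T$ such that*
$$c\in V_S\qquad\text{and}\qquad V_S\cap\overline{V_{T\setminus S}}=\{0\}.$$

(b) *Let $c\in V$. Then $(D,c)$ is a Farkas pair for every Slater box if and only if there is a finite $S\subset T$ such that $c\in V_S$ and, for every $w>0$, no nonzero element of $V_S$ is bounded on $N_S(w)$.*

**Proof.** The annihilator of the subspace $N_S(0)$ is $\overline{V_{T\setminus S}}$. So the condition in (a) is the condition in (b) with $w=0$ in place of all $w>0$. We prove both parts together.

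*Sufficiency.* Move a feasible point, or in (b) a Slater point, to the origin. Then $D\supset D_w$, with $w=0$ in (a) and some $w>0$ in (b). The set $\mathbb A_S(N_S(w))$ is symmetric and convex, and no nonzero linear form on the finite-dimensional space $\mathbb A_SX$ is bounded on it. Hence it equals $\mathbb A_SX$. Since $c\in V_S$, the whole system has the same value as the finite subsystem $S$, and finite duality applies.

*Necessity.* In (a), the box $\{0\}$ has value $0$, so $c\in V$. If $c=0$, take $S=\emptyset$. Otherwise, Proposition 1 shows that $c$ has finitely many irreducible representations. Let $S$ be the union of their supports.

Suppose that $u\in V_S\setminus\{0\}$ satisfies $|u|\le1$ on $N_S(w)$, with $w=0$ in (a) and $w>0$ in (b). Consider the finite family formed by $(a_t)_{t\in S}$ and two new elements $c$ and $u$. Some circuit contains $u$ and an element $a_t$. By the definition of $S$, some circuit contains this $a_t$ and $c$. Hence a circuit contains both $c$ and $u$. If $Z\subset S$ indexes its other elements, then
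$$c=\theta u+\sum_{t\in Z}\gamma_ta_t,\qquad c\notin V_Z.$$

For $\eta>0$, put $w'=\eta w$ outside $S$, $w'=\eta$ on $Z$, and $w'=1$ on $S\setminus Z$. The box $D_{w'}$ belongs to the class under consideration, and its value is at most $\eta(|\theta|+\sum_t|\gamma_t|)$.

On the other hand, each of the finitely many irreducible representations of $c$ uses an index in $S\setminus Z$. By Lemma 1, all costs have a positive lower bound independent of $\eta$. For small $\eta$, the pair $(D_{w'},c)$ is not a Farkas pair, a contradiction. $\square$

Call the family $(a_t)$ *fine* if, for every $c\in V$ and $M>0$, only finitely many irreducible representations of $c$ satisfy $\|\lambda\|_1\le M$. The name comes from Bowditch's fine graphs [2]; see Section 6.2.

**Theorem 3 (Strong Slater bounds).** *The following statements are equivalent.*

(i) *$(D,c)$ is a Farkas pair for every strong Slater box $D$ and every $c\in V$.*

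(ii) *The family is fine, and every element of $\overline{\mathbb AX}\cap c_0(T)$ is a uniform limit of elements of $\mathbb AX$.*

**Proof.** $[\mathrm{(i)}\Rightarrow\mathrm{(ii)}]$ Fineness follows from Lemmas 2 and 3 with $w^0=1$.

Let $y=(\phi(a_t))_t\in\overline{\mathbb AX}\cap c_0(T)$ and $\eta>0$. Put $w_t=\max\{|y_t|,\eta\}$, and let $S$ be the finite set where $|y_t|>\eta$. If $y|_S$ is outside the closure of $\mathbb A_S(B_{D_w})$, separation gives $c\in V_S$ whose value is less than $\phi(c)$. But every representation of $c$ satisfies $\|\lambda\|_w\ge\sum_t\lambda_ty_t=\phi(c)$, contrary to (i).

So some $x\in B_{D_w}$ satisfies $|\langle a_t,x\rangle-y_t|\le\eta$ on $S$. Outside $S$, this difference is at most $2\eta$.

$[\mathrm{(ii)}\Rightarrow\mathrm{(i)}]$ We may assume that $D\supset[-\delta,\delta]^T$ with $\delta>0$, and that $c\ne0$. Then $\sigma_D(\lambda)\ge\delta\|\lambda\|_1$. By fineness and Lemma 1, the least cost $q>0$ is attained. It remains to show that the value is at least $q$.

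For $k\ge1$, let $S_k$ be the union of the supports of the irreducible representations of $c$ with $\|\lambda\|_1\le kq/\delta$. These sets are finite and increasing. Define a box $D'\subset D$ by
$$D'_t=\begin{cases}[\alpha_t,\beta_t],&t\in S_1,\\ [-\delta/k,\delta/k],&t\in S_{k+1}\setminus S_k,\\ \{0\},&t\notin\bigcup_kS_k.\end{cases}$$
An irreducible representation supported in $S_1$ has $D'$-cost at least $q$. Any other one is supported in some $S_{k+1}$ but not in $S_k$. Its norm then exceeds $kq/\delta$, so its $D'$-cost exceeds $q$. By Lemma 1, all representations of $c$ have $D'$-cost at least $q$.

For $u\in V$, let $p(u)$ be the infimum of the $D'$-costs of its representations. This is a finite sublinear function. The Hahn–Banach theorem gives a linear form $\phi\le p$ with $\phi(c)=p(c)\ge q$. Then $y=(\phi(a_t))_t$ belongs to $D'$, and hence to $D\cap c_0(T)\cap\overline{\mathbb AX}$.

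For $0<\eta<1$, choose $x_\eta$ with $\|\mathbb Ax_\eta-(1-\eta)y\|_\infty\le\eta\delta$. Then $\mathbb Ax_\eta\in(1-\eta)D+\eta D=D$, and $\langle c,x_\eta\rangle\to\phi(c)\ge q$ as $\eta\to0$. $\square$

**Remark.** Consider the coordinate functionals on $X=\{x\in\ell_1:\sum_tx_t=0\}$. They are independent and $X$ is uniformly dense in $c_0$, so Theorem 3 applies. However, for every nonempty finite $S$, the nonzero functional $\sum_{t\in S}a_t$ belongs to $\overline{V_{T\setminus S}}$. Thus every nonzero $c\in V$ fails the Farkas lemma for some consistent box. In particular, the closure in Theorem 2(a) cannot be omitted.

## 5 Characterizations of the stable Farkas lemma

In this section $X$ is a Fréchet space. We use Eidelheit's theorem [13, Theorem 26.27]: for an independent sequence $(e_n)$ in $X'$, the map $x\mapsto(\langle e_n,x\rangle)_n$ is onto $\mathbb R^{\mathbb N}$ if and only if every equicontinuous subset of $\operatorname{span}\{e_n:n\in\mathbb N\}$ is finite-dimensional.

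**Lemma 4.** (a) *$\mathbb AX$ is closed if and only if every equicontinuous subset of $V$ is finite-dimensional. In that case $V$ is $w^*$-closed.*

(b) *If $(u_n)$ is an independent equicontinuous sequence in $X'$, then $\{\sum_n\xi_nu_n:\xi\in\ell_1\}$ is a subspace of $X'$ of uncountable dimension.*

**Proof.** (a) We may assume $\dim V=\infty$. If $V$ contains an independent equicontinuous sequence $(u_n)$, a linear form with $\phi(u_n)=n$ is not an evaluation. By (1), $\mathbb AX$ is not closed.

Otherwise $V$ has a countable basis $(e_n)$, because $X'$ is a countable union of equicontinuous sets. The map in Eidelheit's theorem is onto, so $\mathbb AX$ is closed by (1). That map is also open. Every $c\in\overline V$ vanishes on its kernel and therefore factors through a continuous linear form on $\mathbb R^{\mathbb N}$. Thus $c\in V$.

(b) The map $\xi\mapsto\sum_n\xi_nu_n$ has closed kernel and infinite rank. Its range is linearly isomorphic to an infinite-dimensional Banach space, which has uncountable dimension by Baire's theorem. $\square$

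**Theorem 4 (Stable Farkas lemma).** (a) *$K_D$ is $w^*$-closed for every strong Slater box if and only if $\mathbb AX$ is closed and the family is fine.*

(b) *The following statements are equivalent.*

1. *$K_D$ is $w^*$-closed for every consistent box.*
2. *$K_D$ is $w^*$-closed for every Slater box.*
3. *$\mathbb AX$ is closed, and each index lies on only finitely many circuits.*
4. *There is a partition of $T$ into finite sets $S_j$ with $\mathbb AX=\prod_j\mathbb A_{S_j}X$.*

**Proof.** (a) *Sufficiency.* Theorem 3 covers $c\in V$. By Lemma 4(a), every other $c$ has value $+\infty$.

*Necessity.* The family is fine by Theorem 3. Suppose that $V$ contains an independent equicontinuous sequence $(u_n)$. After scaling down, each $u_n$ has a representation of $\ell_1$-norm at most $1$. Let $S$ be the countable union of their supports.

By Lemma 4(b), some $c=\sum_n\xi_nu_n$ lies outside $V_S$. Choose a linear form $\phi$ on $X'$ that vanishes on $V_S$ and satisfies $\phi(c)>\|\xi\|_1$. Put $w_t=\max\{1,|\phi(a_t)|\}$. Since $w=1$ on $S$, the strong Slater box $D_w$ has value at most $\|\xi\|_1$. Every representation of $c$ costs at least $\phi(c)$, a contradiction. So $\mathbb AX$ is closed by Lemma 4(a).

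(b) $[1\Rightarrow2]$ is immediate.

$[2\Rightarrow3]$ The range is closed by (a). If $a_t=0$, the only circuit through $t$ is $\{t\}$. Otherwise, distinct circuits through $t$ give distinct irreducible representations of $a_t$, and Proposition 1 applies.

$[3\Rightarrow4]$ The classes $S_j$ of the common-circuit relation are finite. Every linear relation is a sum of relations supported on circuits, so $V=\bigoplus_jV_{S_j}$. By (1), $\mathbb AX=\overline{\mathbb AX}=\prod_j\mathbb A_{S_j}X$.

$[4\Rightarrow1]$ The product is closed, so $V=\overline V$. Each $c\in V$ belongs to $V_S$ for a finite union $S$ of blocks. Since $\mathbb A_S(N_S(0))=\mathbb A_SX$, Theorem 2(a) applies. $\square$

**Corollary 2.** *Let $X$ be a Banach space. The stable Farkas lemma holds for all Slater boxes if and only if only finitely many $a_t$ are nonzero. It holds for all strong Slater boxes if and only if $\dim V<\infty$ and $(\|a_t\|)_t\in c_0(T)$.*

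**Proof.** By Lemma 4(a), $\mathbb AX$ is closed exactly when $\dim V<\infty$. The first assertion follows from Theorem 4(b). For the second, assume $\dim V<\infty$. We show that fineness is equivalent to $(\|a_t\|)_t\in c_0(T)$.

If the norms belong to $c_0(T)$ and fineness fails for $c$ and $M$, Lemma 2 gives the contradiction
$$0<\operatorname{dist}(c,V_Z)\le M\max_{t\in P_n}\|a_t\|\to0.$$

Conversely, suppose that $\|a_t\|\ge\eta>0$ for infinitely many $t$. Fix a basis of $V$ from the family. For infinitely many of these $t$, a coordinate of largest modulus occurs at the same basis element $a_s$, and that modulus is bounded away from zero. Solving for $a_s$ gives infinitely many irreducible representations of $a_s$ with bounded $\ell_1$-norm. $\square$

Restricting the bounds to continuous functions gives a converse of the classical theorem recalled in the introduction.

**Theorem 5 (Continuous bounds).** *Let $T$ be a compact metric space and let $t\mapsto a_t$ be $w^*$-continuous. Then $K_D$ is $w^*$-closed for every Slater box with continuous bounds if and only if $\dim V<\infty$.*

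**Proof.** *Sufficiency.* This is the classical argument. Move a Slater point to the origin. Then $K_D$ is generated by $(0,1)$ and the vectors $(a_t,\beta_t)$ and $-(a_t,\alpha_t)$. They form a compact subset of $V\times(0,\infty)$, whose convex hull is compact and misses the origin. So $K_D$ is closed.

*Necessity.* The family is equicontinuous by the Banach–Steinhaus theorem. Suppose that $\dim V=\infty$. Every $\ell_1$-combination of the $a_t$ has finite value for the box $[-1,1]^T$, and so belongs to $V$. By Lemma 4(b), $V$ has uncountable dimension.

Since $\{t:a_t\ne0\}$ is Lindelöf, it contains a point $t_0$ such that $\dim V_U=\infty$ for every neighbourhood $U$ of $t_0$. Choose $z$ with $\langle a_{t_0},z\rangle=2$. Then choose $t_n\to t_0$ such that $(a_{t_n})_{n\ge1}$ is independent and $\langle a_{t_n},z\rangle\ge1$. Put $S=\{t_0,t_1,\dots\}$ and
$$w_t=\max\{1,|\langle a_t,z\rangle|\}+\operatorname{dist}(t,S).$$
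The box $D_w$ is a Slater box with continuous bounds. The point $z$ is feasible, and its active set is exactly $S$.

By Lemma 4(b), there is a nonnegative $\xi\in\ell_1$ such that $c=\sum_n\xi_na_{t_n}\notin V_S$. The point $z$ maximizes $c$ on $B_{D_w}$. A representation of cost $\langle c,z\rangle$ would be supported in the active set $S$, which is impossible. $\square$

## 6 Applications

### 6.1 Convex minimization

For a convex $f:X\to\mathbb R$, a *multiplier* for (2) is $\lambda\in\mathbb R_+^{(I)}$ such that
$$f(x)+\sum_i\lambda_i(\langle u_i,x\rangle-b_i)\ge\inf_{B_I(b)}f\qquad(x\in X).$$

**Proposition 2.** *Suppose that (2) has a Slater point and that $f$ attains its minimum on $B_I(b)$ at $\hat x$, with Gâteaux derivative $-c\in X'\setminus\{0\}$. If, for some $\varepsilon\in(0,\infty)^I$, multipliers exist for all $b\le b'\le b+\varepsilon$, then $c$ satisfies the conditions of Theorem 1.*

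**Proof.** We have $v(b)=\langle c,\hat x\rangle$. If $b\le b'\le b+\varepsilon$ and $v(b')=v(b)$, then $\hat x$ also minimizes $f$ on $B_I(b')$. A multiplier for $b'$ satisfies complementary slackness at $\hat x$, and $\hat x$ minimizes its Lagrangian. It is therefore a certificate for $c$ of cost $v(b')$. This proves (i). $\square$

For nonsmooth objectives there can be no comparably simple equivalence. Let $T$ be the set of finite sequences of natural numbers, ordered by extension. Let $a_t$ be the coordinates on $X=\ell_2(T)$. Call $f$ *robust* if multipliers exist for every box whose bounds are uniformly close enough to those of $[-1,1]^T$.

**Proposition 3.** *The robust functions do not form a Borel subset of the space of $1$-Lipschitz convex functions on $X$, endowed with pointwise convergence.*

**Proof.** Fix $p_t>0$ with $\sum_tp_t\le1$. For a nonempty tree $\tau\subset T$, define the $1$-Lipschitz convex function
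$$f_\tau(x)=\sup_{s\in\tau}\sum_{t\preceq s}p_t(1-x_t)^+.$$
The map $\tau\mapsto f_\tau$ is Borel. The trees without an infinite branch do not form a Borel set [11, Theorem 27.1]. It suffices to prove that $f_\tau$ is robust exactly for these trees.

For every box containing $0$,
$$\inf_{B_D}f_\tau=\sup_{s\in\tau}\sum_{t\preceq s}p_t(1-\beta_t)^+.\tag{5}$$
Monotonicity gives one inequality. For the other, take $x=\beta$ on a large finite set and $x=0$ elsewhere.

If $\tau$ has no infinite branch, the sets $\{t:t\preceq s\}$, $s\in\tau$, form a compact subset of $\{0,1\}^T$ on which the sum in (5) is continuous. The supremum is thus attained at some $s$. A multiplier is obtained by giving weight $p_t$ to each constraint $x_t\le\beta_t$ with $t\preceq s$ and $\beta_t<1$.

Suppose that $\tau$ has an infinite branch, and let $0<\delta<1$. Take $\alpha_t=-1$ for all $t$, and take $\beta_t=1-\delta$ on the branch and $\beta_t=1$ elsewhere. Raising any single upper bound on the branch to $1$ strictly lowers (5). A multiplier would have to use all these constraints, so none exists. $\square$

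### 6.2 Difference constraints

Let $T$ be the edge set of a countable graph with vertex set $N$, with each edge $t$ oriented from $t^-$ to $t^+$. On $X=\mathbb R^N$, consider
$$\alpha_t\le x_{t^+}-x_{t^-}\le\beta_t,\qquad t\in T.$$

**Proposition 4.** *The stable Farkas lemma holds for all consistent bounds if and only if each edge lies on finitely many cycles. It holds for all strong Slater bounds if and only if any two vertices are joined by finitely many simple paths of each length, that is, the graph is fine in the sense of* [2].

**Proof.** Every linear form on $X'=\mathbb R^{(N)}$ is an evaluation, so $\mathbb AX$ is closed. The circuits are the cycles, and the first assertion follows from Theorem 4(b).

For the second, we use Theorem 4(a). Each simple path between $p$ and $q$ gives an irreducible representation of $x\mapsto x_p-x_q$, whose norm is its length. So a fine family satisfies the path condition.

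Conversely, an irreducible representation of $c\ne0$ is supported on a finite forest whose leaves lie in $\operatorname{supp}c$. Each coefficient is, up to sign, a sum of some coordinates of $c$. The nonzero coefficients therefore have modulus at least some $\gamma>0$ depending only on $c$. If the norm is at most $M$, the forest is a union of paths of length at most $M/\gamma$ between vertices of $\operatorname{supp}c$. The path condition leaves finitely many such forests, and each supports at most one representation. $\square$

For example, on the lattice $\mathbb Z^2$ the strong Slater condition always gives the stable Farkas lemma, while the Slater condition does not.

### 6.3 Approximation by polynomials

The approximation problem in [5, Section 6.2] has the constraints
$$g(t)\le\sum_{i=1}^nx_it^{i-1}\le g(t)+\varepsilon,\qquad t\in[0,1],$$
with $g$ continuous. Suppose that $\varepsilon$ exceeds twice the uniform distance from $g$ to the polynomials of degree less than $n$. The box is then a strong Slater box, and the stable Farkas lemma holds by Theorem 5.

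For $c\ne0$, every optimal polynomial touches one of the bounds. By continuity, condition (v) of Corollary 1 fails. Consequently, for every function $\eta:[0,1]\to(0,\infty)$, the bounds can be moved outwards by at most $\eta(t)$ so that the optimal value stays the same and the Farkas lemma for $c$ fails. By Theorem 5, the new bounds cannot both be continuous.

## References

[1] A. Basu, K. Martin, C. T. Ryan, Strong duality and sensitivity analysis in semi-infinite linear programming. *Math. Program.* 161 (2017), 451–485.

[2] B. H. Bowditch, Relatively hyperbolic groups. *Internat. J. Algebra Comput.* 22 (2012), 1250016.

[3] H. Bruhn, R. Diestel, M. Kriesell, R. Pendavingh, P. Wollan, Axioms for infinite matroids. *Adv. Math.* 239 (2013), 18–46.

[4] A. Charnes, W. W. Cooper, K. O. Kortanek, Duality in semi-infinite programs and some works of Haar and Carathéodory. *Management Sci.* 9 (1963), 209–228.

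[5] N. Dinh, M. A. Goberna, M. Volle, Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria. arXiv:2503.04226 (2025).

[6] R. J. Duffin, R. G. Jeroslow, L. A. Karlovitz, Duality in semi-infinite linear programming. In: *Semi-Infinite Programming and Applications*, Springer, 1983, 50–62.

[7] M. A. Goberna, S. Gómez, F. Guerra, M. I. Todorov, Sensitivity analysis in linear semi-infinite programming: perturbing cost and right-hand-side coefficients. *European J. Oper. Res.* 181 (2007), 1069–1085. See also [9].

[8] M. A. Goberna, M. A. López, *Linear Semi-Infinite Optimization*. Wiley, 1998.

[9] M. A. Goberna, T. Terlaky, M. I. Todorov, Sensitivity analysis in linear semi-infinite programming via partitions. *Math. Oper. Res.* 35 (2010), 14–26.

[10] V. Jeyakumar, G. M. Lee, Complete characterizations of stable Farkas' lemma and cone-convex programming duality. *Math. Program.* 114 (2008), 335–347.

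[11] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[12] P. D. Khanh, V. V. H. Khoa, T. H. Mo, Algebraic Farkas lemma and strong duality for perturbed conic linear programming. arXiv:2601.10390 (2026).

[13] R. Meise, D. Vogt, *Introduction to Functional Analysis*. Oxford University Press, 1997.

[14] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.
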